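# Modality-Wise Projection for Safe and Minimax-Optimal Transfer from Reduced Source Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** External studies often release only regression coefficients, fitted on a subset of the covariates available in a target study. Pal and Gu (2026) showed that a projection-posterior built from such summaries keeps the target-only squared rate $s\log p/n$. Their faster rate needs a different prior, oracle tuning, and sources that already predict the target almost perfectly. We construct one projection-posterior that borrows separately for each block of covariates, or modality. Under their noise and design conditions alone, it sharpens both rates at once and corrects omitted-variable bias. For Gaussian designs with unknown covariance and any fixed pattern of missing modalities, we determine the minimax rate of transfer from coefficient summaries. A source helps on a modality by replacing the noise variance with the squared size of the signal that the source omits. The posterior attains this rate without knowing the sparsities or which sources are valid, up to an additive term of order $(\log\log s)/n$, and a polynomial-size version does the same. The rate can be $1/n$ where target-only estimation and sparse correction of a source mixture both give $n^{-1/2}$.

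## 1 Introduction

A small study that measures several modalities, such as imaging and gene expression, can often draw on larger studies that measured only some of them. Their records may be unavailable and their populations may differ. Even when the populations agree, their coefficients absorb the effects of the omitted modalities. We ask how much such coefficients can help, and whether the gain is available without knowing which sources to trust.

With a common feature space, transfer is usually obtained by correcting a source fit sparsely (Bastani, 2021; Li et al., 2022a). Lin et al. (2024) give minimax bounds when the target is a linear combination of sources plus a sparse residual. TRADER (Lai et al., 2026) and TRACE (Chen et al., 2026) center a prior at such a combination. Recent safeguards against negative transfer include the target-certified projection of Lim and Kolar (2026) and the Bayesian procedure in arXiv:2612.25706. Omitted-variable bias, however, is typically dense, so a sparse correction does not remove it.

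Our starting point is ProjectionTL (Pal and Gu, 2026). Its main result, their Theorem 1, gives squared contraction rate $s\log p/n$ under a weak source prior. Their Corollary 1.1 uses a strong source prior and gives a bound that includes $s\rho^\star$, where $\rho^\star$ is the squared prediction discrepancy of a source mixture. That corollary needs a penalty depending on $\rho^\star$, identifiable source weights and a spectral condition on the design. They also calibrate reduced models, but their rates do not quantify what calibration gains.

Using a reduced model through its estimating equations is an established idea (Chatterjee et al., 2016), carried to high dimensions by Zhao et al. (2023). With individual records, Zheng et al. (2026) give upper bounds for sources that miss covariates, and Risebrow and Berrett (2026) give minimax bounds under block-wise missingness. Chang et al. (2024) treat the opposite case, where the target misses covariates. For marginal summary statistics, Li et al. (2022b) showed that estimating the covariance costs a term proportional to the signal strength. To our knowledge, the minimax rate for combining a target sample with reduced-model coefficients has not been determined.

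We borrow cross-moments rather than coefficients. The residual of a valid reduced model is uncorrelated with every covariate in that model. Its predictions on the target design therefore estimate the cross-moment of those covariates with the response, however biased its coefficients are. A weighted $\ell_1$ projection converts cross-moments from different sources into one fit, and the target likelihood weighs the fits.

We make three contributions. First, Theorem 1 is a fixed-design contraction bound that contains both guarantees of Pal and Gu for a single, modified posterior. It replaces $\log p$ by $\log(ep/s)$, replaces $s\rho^\star$ by $\rho^\star$, and adds a modality-wise rate. Second, Proposition 1 obtains the modality-wise rate from polynomially many convex programs. Third, Theorem 2 evaluates that rate for Gaussian designs and proves a matching lower bound for every missingness pattern.

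Section 2 describes the method, Section 3 states the theory, and Section 4 discusses limitations. All proofs are in the Supplement that follows.

## 2 Methodology

### 2.1 Problem Setup and Notation

The target data satisfy $Y=X\beta^0+\varepsilon$ with $X\in\mathbb R^{n\times p}$. The coordinates are partitioned into modalities $G_1,\dots,G_M$ of sizes $p_m$, and $M=1$ is allowed. We write $X_m$ and $u_m$ for the parts of $X$ and $u\in\mathbb R^p$ in modality $m$, and $G_B=\bigcup_{m\in B}G_m$. For $U\subseteq[p]$, $X_U$ and $u_U$ are the restrictions to $U$, padded with zeros where needed.

Source $k\in[K]$ observes the modalities in $\mathcal M_k$ and reports coefficients $\omega_k$, padded with zeros. The matrix $W=[\omega_1,\dots,\omega_K]$ is independent of the target data, and we condition on it.

Let $\langle f,f'\rangle_n=f^{\rm T}f'/n$, with norm $\|\cdot\|_n$. Let $\|g\|_{(t)}$ be the Euclidean norm of the $t$ largest entries of $g$ in absolute value, or of all entries if there are fewer. Put
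$$\ell(t,q)=t\log(eq/t),\qquad \ell(0,q)=0,\qquad f^0=X\beta^0,\qquad g_m^0=X_m^{\rm T}f^0/n .$$

The method has three inputs. The first is a bound $\sigma$ on the noise scale, and we set $\nu=\sigma/\sqrt n$. The second is a constant $A\ge80$. The third is a nondecreasing function $\Phi\ge1$ with $\|Xu\|_n^2\le\Phi(t)\|u\|_2^2$ for all $t$-sparse $u$. Under Assumption 1 below, $\Phi(t)=4t$ is always valid.

### 2.2 Hierarchical Prior on Cross-Moments (Modality-Level Borrowing)

A *source label* for modality $m$ is a quadruple $(J,t,i,g)$. Here $J\subseteq[K]$ is a nonempty set of sources, $t\in\{1,2,4,\dots\}$ with $t<2p_m$ is a working sparsity, and the integer $i\ge1$ sets a penalty. The vector $g$ is a proposed value of $g_m^0$ in the space
$$\{X_m^{\rm T}XW\eta/n:\ \operatorname{supp}\eta\subseteq J\}.$$
Fix a basis $v_1,\dots,v_d$ of this space such that
$$\|v_l\|_{(t)}\le1,\qquad \max_l|c_l|\le2\Big\|\sum_lc_lv_l\Big\|_{(t)}\quad\text{for all }c\in\mathbb R^d. \tag{1}$$
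Such a basis exists by Auerbach's lemma, and it can be computed by convex programming (Awerbuch and Kleinberg, 2008). We restrict $g$ to the lattice generated by the vectors $i\nu v_l/(AK)$. Every point of the space is within $i\nu/A$ of this lattice in $\|\cdot\|_{(t)}$.

A *configuration* $\theta$ has two parts.

- The unpenalized part consists of sets $U\subseteq[p]$ and $J_0\subseteq[K]$ and a vector $z$. Let $V$ be spanned by the columns of $X_U$ and by $X\omega_k$, $k\in J_0$. The vector $z$ lies in the lattice generated by a fixed orthogonal basis of $V$ whose elements have $\|\cdot\|_n$-length $\nu$.
- The borrowed part consists of a set $B\subseteq[M]$ and a source label $(J_m,t_m,i_m,g_m)$ for each $m\in B$.

With $\lambda_m=i_m\nu/\sqrt{t_m}$, consider
$$\min_{w\in V,\ (u_m)_{m\in B}}\ \frac12\Big\|w+\sum_{m\in B}X_mu_m\Big\|_n^2-\langle z,w\rangle_n+\sum_{m\in B}\big\{\lambda_m\|u_m\|_1-g_m^{\rm T}u_m\big\}. \tag{2}$$
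We discard $\theta$ if (2) has no minimizer. Otherwise we put $f_\theta=w+\sum_{m\in B}X_mu_m$ at a minimizer. With $P_V$ the orthogonal projection onto $V$, the optimality conditions give
$$P_Vf_\theta=z,\qquad \|X_m^{\rm T}f_\theta/n-g_m\|_\infty\le\lambda_m\quad(m\in B). \tag{3}$$
If $B=[M]$, $V=\{0\}$ and all $g_m$ come from one coefficient vector, (2) is a weighted $\ell_1$ projection of the kind used by Pal and Ghosal (2024) and Pal and Gu (2026). Here different modalities may use different vectors.

Define
$$L(U,J)=\sum_m\ell(|U\cap G_m|,p_m)+\ell\big(\#\{m:U\cap G_m\ne\emptyset\},M\big)+\ell(|J|,K).$$
The prior weights and the posterior are
$$\pi(\theta)=e^{-5L(U,J_0)}\prod_{m\in B}\frac{\{AKM\Phi(t_m)\}^{-4|J_m|}}{\{i_m\log_2(2t_m)\}^2},\qquad \Pi(\theta\mid Y)\propto\pi(\theta)\exp\Big(-\frac{\|Y-f_\theta\|_2^2}{4\sigma^2}\Big). \tag{4}$$
The prior does not use $Y$. It is flat on each lattice, but the posterior is proper by Lemma A.1. The tempered Gaussian likelihood comes from exponential weighting (Leung and Barron, 2006; Rigollet and Tsybakov, 2011). Priors induced by a projection appear in Xu and Duan (2023).

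### 2.3 Posterior Projection (Coefficient-Level Refinement)

For a posterior draw $f=f_\theta$ and $j=0,1,\dots$, let $u^{(j)}$ minimize $\|u\|_1$ subject to $\|f-Xu\|_n\le2^j\nu$. Following Lepski (1990), set
$$\beta^\ast=u^{(\hat\jmath)},\qquad \hat\jmath=\min\big\{j:\ \|u^{(j)}-u^{(l)}\|_2\le A2^l\nu\text{ for all }l\ge j\big\}. \tag{5}$$
Only finitely many programs are needed, since $u^{(j)}=0$ once $2^j\nu\ge\|f\|_n$.

### 2.4 A Shortlist of Configurations

Let $\hat g_m=X_m^{\rm T}Y/n$. Call a source label *short* if $i\le p^2$ and $\|g-\hat g_m\|_{(t)}\le p^2\nu$. A *target label* is a triple $(t,i,\hat g_m)$ with $t$ as above and $i\le p^2$.

First, solve (2) with $V=\{0\}$ for every set of modalities and every assignment of short source labels or target labels to them. Whenever a minimizer exists, record the set $U$ formed by its $t_m$ largest coordinates in each modality that has a target label. Second, let $\widehat\Theta$ contain all configurations with a recorded $U$, $J_0=\emptyset$, $z$ a lattice point nearest to $P_VY$, and short source labels.

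By (1), each modality has $p^{O(K)}$ short labels. For fixed $M$ and $K$, the posterior conditioned on $\widehat\Theta$ is therefore obtained from $p^{O(MK)}$ convex programs.

## 3 Theoretical Results

### 3.1 Posterior Contraction under a Fixed Design

**Assumption 1 (Noise and column scale).** For all $u\in\mathbb R^n$, $\mathbb E\,e^{u^{\rm T}\varepsilon}\le e^{\sigma^2\|u\|_2^2/2}$. Every column of $X$ has $\|\cdot\|_n$-norm at most $2$.

**Assumption 2 (Cone restricted eigenvalue).** There are a set $S\supseteq\operatorname{supp}\beta^0$ of size $s\ge1$ and $\kappa\in(0,1]$ such that $\|Xh\|_n\ge\kappa\|h\|_2$ whenever $\|h_{S^c}\|_1\le\frac53\|h_S\|_1$.

These follow from Assumptions 1 and 2 of Pal and Gu, whose cone constant is at least $5/3$. We assume nothing about $W$.

Write $s_m=|S\cap G_m|$ and $\ell_m=\ell(s_m,p_m)$. For $s_m\ge1$, the cost of borrowing on modality $m$ is
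$$T_m=\min_{J\ne\emptyset,\ \operatorname{supp}\eta\subseteq J}\Big\{\big\|X_m^{\rm T}X(\beta^0-W\eta)/n\big\|_{(s_m)}^2+\nu^2|J|\log\{eKM\Phi(2s_m)\}\Big\}+\nu^2\log\log(16s_m).$$
Define
$$\mathcal E_1=\min_{v,\eta}\big\{\|X(\beta^0-W\eta-v)\|_n^2+\nu^2L(\operatorname{supp}v,\operatorname{supp}\eta)\big\},$$
$$\mathcal E_2=\min_{B\subseteq\{m:\,s_m\ge1\},\ U\subseteq S\setminus G_B}\Big\{\|X(\beta^0-\beta^0_{U\cup G_B})\|_n^2+\nu^2L(U,\emptyset)+\sum_{m\in B}T_m\Big\}.$$

**Theorem 1 (Contraction of the modality-wise projection-posterior).** *Suppose Assumptions 1 and 2 hold and $A\ge80/\kappa$. There is $C$, depending only on $A$, such that for every $x\ge1$,*
$$\mathbb E\,\Pi\Big(\|X(\beta^\ast-\beta^0)\|_n^2+\|\beta^\ast-\beta^0\|_2^2>C\{\min(\mathcal E_1,\mathcal E_2)+x\nu^2\}\ \Big|\ Y\Big)\le3e^{-x}. \tag{6}$$
*If each $t_m$ is fixed at the power of two in $[s_m,2s_m)$ and the factor $\log_2(2t_m)$ is removed from (4), the $\log\log$ term may be removed from $T_m$.*

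For prediction loss, $\mathcal E_1$ is a sparse aggregation bound of the type proved by Rigollet and Tsybakov (2011). It covers a source mixture with a sparse correction. The new rate is $\mathcal E_2$. It charges a source only for the correlation of its error with the modality on which it is used, and this can be far smaller than the error itself.

**Corollary 1 (Safe and beneficial transfer together).** *Under the conditions of Theorem 1, (6) holds with $\min(\mathcal E_1,\mathcal E_2)$ replaced by*
$$\min\Big\{\frac{\sigma^2s\log(ep/s)}n,\ \ \min_{\eta\in\mathbb R^K}\|X(\beta^0-W\eta)\|_n^2+\frac{\sigma^2K}n\Big\}.$$

Taking $x=s\log(ep/s)$ gives the conclusion of Theorem 1 of Pal and Gu with a sharper logarithm, and without their Assumptions 3 and 4. The second entry is at most $\rho^\star+\sigma^2K/n$, however the sources are rescaled. For fixed $K$, this improves their Corollary 1.1 by a factor of $s$ and removes its oracle tuning, identifiability and spectral conditions.

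**Proposition 1 (Contraction on the shortlist).** *In addition to the conditions of Theorem 1, suppose $\Phi(2s)\le\Phi_0$ and that Assumption 2 holds with the same $\kappa$ for every superset of $S$ of size at most $3s$. Put*
$$\mathcal E_3=\sum_{m:\,s_m\ge1}\min\{\|\beta_m^0\|_2^2,\ \nu^2\ell_m,\ T_m\}.$$
*There is $C=C(A,M,K,\Phi_0)$ such that, for $p\ge C$ and $1\le x\le p$, the posterior conditioned on $\widehat\Theta$ satisfies (6) with $\mathcal E_3$ in place of $\min(\mathcal E_1,\mathcal E_2)$ and $(M+3)e^{-x}$ on the right.*

### 3.2 Minimax Rate under Block-Wise Missing Modalities

Now let the rows of $X$ be independent $N(0,\Sigma)$, where $\Sigma$ is unknown with eigenvalues in $[1/2,2]$. Let $\varepsilon\sim N(0,\sigma^2I)$ be independent of $X$. With $I_k=G_{\mathcal M_k}$, the reduced-model coefficient in the target population is
$$\phi_k=\Sigma_{I_kI_k}^{-1}(\Sigma\beta^0)_{I_k},$$
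padded with zeros.

Fix $1\le s_m\le p_m$ and $b_m,\rho_k\in[0,\infty]$, and put $s=\sum_ms_m$. Let $\mathcal P$ contain all triples $(\beta^0,\Sigma,W)$ with
$$\|\beta_m^0\|_0\le s_m,\qquad \|\beta_m^0\|_2\le b_m,\qquad \operatorname{supp}\omega_k\subseteq I_k,\qquad \min_{c\in\mathbb R}\|c\,\omega_k-\phi_k\|_2^2\le\rho_k .$$
The free scale $c$ follows the proportional-effect calibration of Choi et al. (2024) and Pal and Gu. The discrepancy $\rho_k$ covers both sampling error and population shift, and $\rho_k=\infty$ permits an arbitrary source. Neither $\omega_k$ nor any regression between modalities is assumed sparse.

Let $\tau_k^2=\sum_{l\notin\mathcal M_k}b_l^2$ bound the squared signal omitted by source $k$, and define
$$R=\frac{\sigma^2}n+\sum_{m=1}^MR_m,\qquad R_m=\min\Big\{b_m^2,\ \ \frac{\sigma^2\ell_m}n,\ \ \min_{k:\,m\in\mathcal M_k}\Big(\rho_k+\frac{\tau_k^2\ell_m}n\Big)\Big\}.$$
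A minimum over no sources is infinite.

**Theorem 2 (Minimax rate of transfer from reduced models).** *There are $c,C>0$, depending only on $M$ and $K$, such that the following holds for every pattern $(\mathcal M_k)$ whenever $n\ge Cs\log(ep/s)$ and $\max_mb_m\ge\nu$.*

*(a) Take $A=160$ and $\Phi(t)=26\{1+\ell(t\wedge p,p)/n\}$. For all $x\ge1$,*
$$\sup_{\mathcal P}\ \mathbb E\,\Pi\Big(\|\beta^\ast-\beta^0\|_2^2>Cx\{R+\nu^2\log\log(16s)\}\ \Big|\ X,Y\Big)\le C(e^{-x}+e^{-cn}).$$
*The same holds on the shortlist if $p\ge C$ and $x\le p$. For the version of Theorem 1 with fixed $t_m$, the $\log\log$ term is absent.*

*(b) Every estimator $\hat\beta$ based on $(X,Y,W)$, even one that knows all parameters of the class, satisfies*
$$\sup_{\mathcal P}\ \mathbb P\big(\|\hat\beta-\beta^0\|_2^2\ge cR\big)\ge1/7 .$$

Thus $R$ is the minimax rate in probability. An exact source improves the order of estimation on modality $m$ only if $\tau_k\ll\sigma$. If every source that observes $m$ omits signal comparable to the noise, no calibration can improve the worst-case order there, however large the source samples are.

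**Example (A polynomial gain).** Let $\sigma=1$, $M=2$, $p_2=1$, $p_1\ge2s_1$, $b_1=\infty$ and $b_2=\tau\le1$. Let one exact source observe modality 1. Then $R\asymp(1+\tau^2\ell_1)/n$.

For comparison, take $\beta_1^0$ with $s_1$ entries equal to one, $\beta_2^0=\tau$, $\Sigma_{11}=I$ and $\Sigma_{22}=1$. Let $\Sigma_{12}$ have norm $1/2$, vanish on the support and be constant off it. Then $\omega_1=(\beta_1^0+\tau\Sigma_{12},0)$. A correction $v$ with more than $s_1/2$ nonzero entries in modality 1 has $L\ge\ell_1/2$. For any other $v$,
$$\|\beta^0-\eta\omega_1-v\|_2^2\ge(1-\eta)^2s_1/2+\eta^2\tau^2/8\ge\tau^2/16 .$$
These vectors lie in at most $e^{\ell_1}$ subspaces of dimension at most $s_1+3$, on all of which $\|Xu\|_n\ge\|u\|_2/2$ with high probability. Hence $\mathcal E_1\gtrsim\min(\tau^2,\ell_1/n)$.

Mixing and correcting sources thus gives the minimum of $\tau^2$ and $\ell_1/n$, whereas the optimal rate involves their product. For $\ell_1\asymp\sqrt n$ and $\tau^2=n^{-1/2}$, both $\mathcal E_1$ and the target-only rate are of order $n^{-1/2}$, while $R\asymp1/n$.

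## 4 Discussion

One posterior can be safe, exploit accurate source mixtures, and remove omitted-variable bias at the optimal rate. The results concern the prior and projection of Section 2, and we make no such claim for the original ProjectionTL.

Several questions remain. The method needs an upper bound on the noise scale and a lower bound on $\kappa$. We do not know whether adaptation requires the additive $\log\log s$ term. The constants in Theorem 2 depend on $M$ and $K$, and the lower-bound constant decays exponentially in $M$. The shortlist is polynomial only for fixed $M$ and $K$ and uses stronger design conditions than Theorem 1. We have not studied its numerical performance or the coverage of credible sets.

## Supplement A: Auxiliary Lemmas

In Supplements A and B, the conditions of Theorem 1 hold and $C$ depends only on $A$. Note that $1/\kappa\le A/80$.

**Lemma A.1 (Local prior mass).** *For every $f\in\mathbb R^n$, $\sum_\theta\pi(\theta)\exp\{-\|f_\theta-f\|_n^2/(16\nu^2)\}\le11$.*

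*Proof.* Put $\delta=\|f_\theta-f\|_n/\nu$. By duality, $\|X_m^{\rm T}v/n\|_{(t)}\le\sqrt{\Phi(t)}\|v\|_n$. Hence (3) gives $\delta\ge\|z-P_Vf\|_n/\nu$ and, for $m\in B$,
$$\delta\ge y_m:=\big(\|g_m-X_m^{\rm T}f/n\|_{(t_m)}/\nu-i_m\big)_+\big/\sqrt{\Phi(t_m)} .$$
Therefore
$$\frac{\delta^2}{16}\ge\frac{\|z-P_Vf\|_n^2}{32\nu^2}+\sum_{m\in B}\frac{y_m^2}{32M},$$
and the resulting upper bound on the sum factorizes.

Fix $(m,J,t,i)$, and write $\Phi=\Phi(t)$ and $N=AKM\Phi$. Two lattice points with $y_m\le y$ are within $2\nu(i+\sqrt\Phi\,y)$ of each other. By (1), there are at most $\{5AK\sqrt\Phi(1+y)\}^d$ such points, where $d\le|J|\le K$. Summing over shells of width $\sqrt{32M}$ and using $q^d\le K^de^q$,
$$\sum_ge^{-y_m^2/(32M)}\le\sum_{q\ge1}e^{-(q-1)^2}\big(35AK\sqrt{M\Phi}\,q\big)^d\le6N^{2|J|}.$$
Also $\sum_{J\ne\emptyset}N^{-2|J|}\le2/(A^2M)$, and the sums of $i^{-2}$ and of $\{\log_2(2t)\}^{-2}$ are each below $2$. The labels of one modality thus contribute at most $48/(A^2M)\le1/M$. The sum over borrowed parts is at most $(1+1/M)^M\le e$. This remains true when $t$ is fixed and its weight is removed.

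The sum over $z$ is at most $(1+\sqrt{32\pi})^{\dim V}\le e^{3L(U,J_0)}$. Since $\binom qt\le e^{\ell(t,q)}$ and $\ell(t,q)\ge t$, we have $\sum_{\emptyset\ne T\subseteq[q]}e^{-2\ell(|T|,q)}<1$. Apply this within each modality, to the set of modalities met by $U$, and to $J_0$. It gives $\sum_{U,J_0}e^{-2L(U,J_0)}\le4$. The total is at most $4e<11$. ∎

**Lemma A.2 (Posterior comparison).** *Let $\delta_\theta=\|f_\theta-f^0\|_n/\nu$. With probability at least $1-2e^{-x}$, the following holds simultaneously for every set $\Theta'$ of configurations and every $\theta'\in\Theta'$. The posterior conditioned on $\Theta'$ gives mass at most $e^{-x}$ to*
$$\{\theta:\ \delta_\theta^2>7\delta_{\theta'}^2+32\log(11/\pi(\theta'))+48x\}.$$

*Proof.* Let $Z_\theta=\varepsilon^{\rm T}(f_\theta-f^0)/\sigma^2$, so that $\mathbb E\,e^{\pm Z_\theta/2}\le e^{\delta_\theta^2/8}$. By Lemma A.1 and Markov's inequality, with probability at least $1-2e^{-x}$ both sums $\sum_\theta\pi(\theta)e^{\pm Z_\theta/2-3\delta_\theta^2/16}$ are at most $11e^x$.

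The posterior is proportional to $w_\theta=\pi(\theta)e^{Z_\theta/2-\delta_\theta^2/4}$. The sum with the plus sign is $\sum_\theta w_\theta e^{\delta_\theta^2/16}$. A single term of the other sum gives $w_{\theta'}\ge\pi(\theta')^2e^{-7\delta_{\theta'}^2/16}/(11e^x)$. The conditional posterior mean of $e^{\delta_\theta^2/16}$ is therefore at most $\{11e^x/\pi(\theta')\}^2e^{7\delta_{\theta'}^2/16}$. Apply Markov's inequality again. ∎

**Lemma A.3 (Final projection).** *The map (5) satisfies $\|X\beta^\ast-f^0\|_n+\|\beta^\ast-\beta^0\|_2\le C(\|f-f^0\|_n+\nu)$.*

*Proof.* Let $j_0\ge0$ be minimal with $r:=2^{j_0}\nu\ge\|f-f^0\|_n$, so $r\le2\|f-f^0\|_n+\nu$. For $l\ge j_0$, $\beta^0$ is feasible, and hence $\|u^{(l)}\|_1\le\|\beta^0\|_1$. Then $u^{(l)}-\beta^0$ lies in the cone of Assumption 2, which gives $\|u^{(l)}-\beta^0\|_2\le2^{l+1}\nu/\kappa$. Since $A\ge4/\kappa$, we get $\hat\jmath\le j_0$. It follows that $\|X\beta^\ast-f^0\|_n\le2r$ and $\|\beta^\ast-\beta^0\|_2\le(A+2/\kappa)r$. ∎

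**Lemma A.4 (Leaving the cone).** *For all $h\in\mathbb R^p$, $\kappa\|h\|_2\le\|Xh\|_n+5(\|h_{S^c}\|_1-\|h_S\|_1)_+/\sqrt s$.*

*Proof.* Let $D$ denote the positive part and put $y=3D/(2s)$. Averaging over random signs gives $v\in\{\pm y\}^S$ with $\|Xv\|_n\le2y\sqrt s$. Because $|h_j+y|+|h_j-y|=2\max(|h_j|,y)$, we may replace $v$ by $-v$ if necessary so that $\|h_S+v\|_1\ge\sum_{j\in S}\max(|h_j|,y)$. Then
$$\tfrac53\|h_S+v\|_1\ge\|h_S\|_1+\tfrac23ys\ge\|h_{S^c}\|_1 .$$
Assumption 2 applied to $h+v$ yields $\kappa\|h\|_2\le\|Xh\|_n+3y\sqrt s$. ∎

The next lemma is the main step. It shows that the errors of the cross-moments add across modalities, however unequal they are. Bounding a linear term through its largest entries, rather than its maximum, is a device familiar from Bellec et al. (2018).

**Lemma A.5 (Stability of the modality-wise projection).** *Let $B\subseteq[M]$, $U\subseteq S\setminus G_B$, $J_0=\emptyset$, $z\in V$ and $\beta'=\beta^0_{U\cup G_B}$. For $m\in B$, let $\bar g_m\in\mathbb R^{p_m}$, and let $t_m\ge\max(1,s_m)$ be integers with $t:=\sum_{m\in B}t_m\le2s$. Put $d_m=\|\bar g_m-g_m^0\|_{(t_m)}$, and suppose that*
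$$a^2\ge\max\Big\{\nu^2,\ \|X(\beta^0-\beta')\|_n^2,\ \|X_U^{\rm T}(z-f^0)/n\|_2^2,\ \sum_{m\in B}(d_m+\nu)^2\Big\}.$$
*Then there are positive integers $i_m$ with $\nu^2\sum_mi_m^2\le Ca^2$ and the following property. Whenever $\|g_m-\bar g_m\|_{(t_m)}\le i_m\nu/A$ for all $m\in B$, problem (2) has a minimizer. Every minimizer, written as a vector $u$ supported on $U\cup G_B$, satisfies*
$$\|Xu-f^0\|_n+\|u-\beta'\|_2\le Ca .$$

*Proof.* If $B$ is empty, all terms indexed by $B$ below are absent. Put $a_m=a\sqrt{t_m/t}$. Choose $r_m\in[2(d_m+a_m),\,2(d_m+a_m)+\nu)$ so that $i_m=(Aa_m+r_m)/\nu$ is an integer. Then $\sum r_m^2\le16a^2$, $\nu^2\sum i_m^2\le(A+4)^2a^2$, and
$$\lambda_m=\mu+r_m/\sqrt{t_m},\qquad \mu=Aa/\sqrt t .$$
The error $e_m=g_m-g_m^0$ satisfies $\|e_m\|_{(t_m)}\le d_m+a_m+r_m/A\le r_m$.

Let $F$ be the objective in (2), with $w=X_Uu_U$. For $h$ supported on $U\cup G_B$, expanding the square gives
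$$F(\beta'+h)-F(\beta')\ge\tfrac12\|Xh\|_n^2-a\|Xh\|_n-a\|h\|_2+\sum_{m\in B}\big\{\lambda_m(\|h_{G_m\setminus S}\|_1-\|h_{G_m\cap S}\|_1)-e_m^{\rm T}h_m\big\}.$$
Split $G_m$ into $G_m\cap S$, the $t_m$ largest entries of $e_m$ outside $S$, and the rest. On the rest, the entries of $e_m$ are at most $r_m/\sqrt{t_m}$ in absolute value. Hence
$$e_m^{\rm T}h_m\le\sqrt2\,r_m\|h_m\|_2+r_m\|h_{G_m\setminus S}\|_1/\sqrt{t_m}.$$
Also $\|h_{G_m\cap S}\|_1\le\sqrt{t_m}\|h_m\|_2$. With $Q=\|h_{G_B\setminus S}\|_1-\|h_{G_B\cap S}\|_1$, the Cauchy–Schwarz inequality yields
$$F(\beta'+h)-F(\beta')\ge\tfrac12\|Xh\|_n^2-a\|Xh\|_n-11a\|h\|_2+\mu Q .$$
Since $U\subseteq S$, Lemma A.4 gives
$$\kappa\|h\|_2\le\|Xh\|_n+5Q_+/\sqrt s. \tag{7}$$
If $Q<0$, then $\mu|Q|\le\mu\sqrt t\|h\|_2\le Aa\|Xh\|_n/\kappa$. If $Q>0$, we use $\mu\ge80a/(\kappa\sqrt{2s})\ge55a/(\kappa\sqrt s)+a/\sqrt s$. In all cases,
$$F(\beta'+h)-F(\beta')\ge\tfrac12\|Xh\|_n^2-(2A/\kappa)\,a\|Xh\|_n+aQ_+/\sqrt s .$$
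By (7), $F$ is coercive, so a minimizer exists. At a minimizer the left side is nonpositive. Thus $\|Xh\|_n\le4Aa/\kappa$ and $Q_+/\sqrt s\le2A^2a/\kappa^2$, and (7) completes the proof. ∎

## Supplement B: Proofs of Theorem 1 and Corollary 1

By Lemmas A.2 and A.3, it suffices to find, for each $j\in\{1,2\}$, a configuration with
$$\|f_\theta-f^0\|_n^2+\nu^2\log(1/\pi(\theta))\le C(\mathcal E_j+\nu^2). \tag{8}$$

For $j=1$, take the minimizing $(v,\eta)$. Set $B=\emptyset$, $U=\operatorname{supp}v$ and $J_0=\operatorname{supp}\eta$, and let $z$ be a lattice point nearest to $X(v+W\eta)$. Then $f_\theta=z$, the squared rounding error is at most $\nu^2L(U,J_0)/4$, and (8) follows.

For $j=2$, take the minimizing $B$, $U$ and $(J_m,\eta_m)$, and set $J_0=\emptyset$. Round the lattice coordinates of $P_Vf^0$ to adjacent integers, independently and without bias. The resulting $z$ has $\mathbb E\langle X^{(l)},z-f^0\rangle_n^2\le\nu^2\|X^{(l)}\|_n^2/4\le\nu^2$ for each column $X^{(l)}$ of $X_U$. Some lattice point therefore satisfies $\|X_U^{\rm T}(z-f^0)/n\|_2^2\le\nu^2|U|$.

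Let $t_m$ be the power of two in $[s_m,2s_m)$, and let $\bar g_m=X_m^{\rm T}XW\eta_m/n$. Since $\|\cdot\|_{(t_m)}^2\le2\|\cdot\|_{(s_m)}^2$, Lemma A.5 applies with $a^2=4\mathcal E_2+\nu^2$. Use its integers $i_m$, and let $g_m$ be a lattice point within $i_m\nu/A$ of $\bar g_m$. Then $\|f_\theta-f^0\|_n\le Ca$, and
$$\log\frac1{\pi(\theta)}\le5L(U,\emptyset)+\sum_{m\in B}\big[4|J_m|\log\{AKM\Phi(2s_m)\}+i_m^2+2\log\log_2(4s_m)\big]\le\frac{Ca^2}{\nu^2}.$$
This proves (8). When $t_m$ is fixed, the last term in the brackets is absent. ∎

For Corollary 1, evaluate $\mathcal E_1$ at $(v,\eta)=(\beta^0,0)$ and at $v=0$. Concavity of the logarithm gives $\sum_m\ell_m\le\ell(s,p)$. At most $s$ modalities meet $S$ and $M\le p$, so $L(\operatorname{supp}\beta^0,\emptyset)\le2\ell(s,p)$. Finally, $\ell(|J|,K)\le K$. ∎

## Supplement C: Proof of Proposition 1

We use a standard fact. If $u^{\rm T}\xi$ is sub-Gaussian with variance proxy $v^2$ for every $t$-sparse unit vector $u\in\mathbb R^q$, then
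$$\mathbb P\big(\|\xi\|_{(t)}^2>Cv^2\{\ell(t\wedge q,q)+x\}\big)\le e^{-x}. \tag{9}$$
This follows from a union bound over supports and a $1/2$-net of each unit sphere.

Consider only modalities with $s_m\ge1$, and take $t_m$ as in Supplement B. By (9), with probability at least $1-Me^{-x}$ they all satisfy $\|\hat g_m-g_m^0\|_{(t_m)}^2\le C\nu^2(\ell_m+x)$. Work on this event. Partition the modalities into $B_0$, $B_1$ and $B$ according to whether the first, second or third entry attains the minimum in $\mathcal E_3$. Put $r^2=\mathcal E_3+x\nu^2$. Since $\ell_m\le p_m$, we have $r^2\le2p\nu^2$.

Apply Lemma A.5 to $B_1\cup B$ with $U=\emptyset$ and $a=Cr$. Use $g_m=\bar g_m=\hat g_m$ on $B_1$, and the source cross-moments of Supplement B on $B$. The resulting labels have $i_m\le C\sqrt p$ and $\|g_m-\hat g_m\|_{(t_m)}\le C\nu\sqrt p$. For large $p$, this program is therefore among those solved in Section 2.4. Its solution $\hat u$ satisfies $\|\hat u-\beta^0_{G_{B_1\cup B}}\|_2\le Cr$.

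Let $U$ be the set recorded from $\hat u$. As $t_m\ge s_m$, each $j\in(S\cap G_{B_1})\setminus U$ can be matched with a distinct $j'\in U\setminus S$ having $|\hat u_{j'}|\ge|\hat u_j|$. Then $|\beta_j^0|\le|\beta_j^0-\hat u_j|+|\hat u_{j'}|$, so $\|\beta^0_{G_{B_1}\setminus U}\|_2\le Cr$. Consequently $\|X(\beta^0-\beta^0_{U\cup G_B})\|_n\le Cr$. Moreover $|U|\le2\sum_{m\in B_1}s_m$, and the lattice point $z$ nearest to $P_VY$ satisfies
$$\|X_U^{\rm T}(z-f^0)/n\|_2\le\|X_U^{\rm T}\varepsilon/n\|_2+\nu\sqrt{\Phi_0|U|}\le Cr .$$

Apply Lemma A.5 again, now to $B$ and $U$, with $S\cup U$ in place of $S$. The labels are again short. We obtain $\theta\in\widehat\Theta$ with $\|f_\theta-f^0\|_n\le Cr$. Since $L(U,\emptyset)\le2\sum_{m\in B_1}\ell_m+M$, we also have $\nu^2\log(1/\pi(\theta))\le Cr^2$. Lemma A.2 holds for all sets simultaneously, so it applies to the random set $\widehat\Theta$. Lemma A.3 finishes the proof. ∎

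## Supplement D: Proof of Theorem 2

### D.1 Upper Bound

We use two known facts about Gaussian designs.

- If $n\ge C\ell(s,p)$, then with probability at least $1-2e^{-cn}$, $\|Xh\|_n\ge\frac34\|\Sigma^{1/2}h\|_2$ on all cones of Assumption 2 with index sets of size at most $3s$ (Rudelson and Zhou, 2013).
- An $n\times t$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt t+y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001).

Take $y^2=4\ell(t,p)+n$ and a union bound over all supports. This shows that the stated $\Phi$ is valid with probability at least $1-e^{-n/2}$. Chi-square tails control the column norms. Choose $S\supseteq\operatorname{supp}\beta^0$ with $|S\cap G_m|=s_m$. Outside an event of probability $Ce^{-cn}$, Theorem 1 and Proposition 1 then apply conditionally on $X$, with $\kappa=1/2$ and $\Phi_0=78$. Since $\mathcal E_2\le\Phi_0\mathcal E_3+M\nu^2$, it remains to bound $T_m$.

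Let $m\in\mathcal M_k$, let $c_k$ be the best scale for source $k$, and put $\Delta=\beta^0-c_k\omega_k$ and $v^2=\Delta^{\rm T}\Sigma\Delta$. The vector $\phi_k$ is the projection of $\beta^0$, in the inner product given by $\Sigma$, onto the vectors supported on $I_k$. In particular $\Sigma(\beta^0-\phi_k)$ vanishes on $I_k$, and
$$\|(\Sigma\Delta)_m\|_2^2\le4\rho_k,\qquad v^2\le2\tau_k^2+2\rho_k .$$
If $v=0$, then $X\Delta=0$. Otherwise, Gaussian regression of $X_m$ on $X\Delta$ gives
$$X_m^{\rm T}X\Delta/n=\chi\,(\Sigma\Delta)_m+v\sqrt{\chi/n}\;\xi,$$
where $n\chi\sim\chi_n^2$ and $\xi$ is an independent centered Gaussian vector with covariance at most $2I$. By (9) and $1\le\ell_m\le n$, with probability at least $1-e^{-x}-e^{-cn}$,
$$\|X_m^{\rm T}X\Delta/n\|_{(s_m)}^2\le Cx\,(\rho_k+\tau_k^2\ell_m/n).$$
A union bound over $(m,k)$ gives $\mathcal E_3\le Cx\{R+\nu^2\log\log(16s)\}$, without the last term when $t_m$ is fixed. This proves (a). ∎

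### D.2 Lower Bound

We use Birgé's form of Fano's inequality (Massart, 2007, Corollary 2.18). Among $N\ge2$ distributions with pairwise Kullback–Leibler divergences at most $0.8\log N$, every test errs with probability at least $1/(2e+1)>1/7$ under one of them. Since $R$ has $M+1$ terms, it suffices to treat each term separately. In each family below $W$ is constant, so observing it does not help.

*The term $\nu^2$.* Take $\Sigma=I$ and a coordinate $j$ in a modality with $b_m\ge\nu$. Compare $\beta^0=\nu e_j$ with $\beta^0=\nu e_j/2$. Let $\omega_k=e_j$ if $j\in I_k$, and $\omega_k=0$ otherwise. Both triples lie in $\mathcal P$, and their divergence is $1/8$.

*The term $R_m$.* We connect modality $m$ to the response through a chain of correlated covariates, arranged so that every accurate source misses a link. Covariates coupled so that partial observation reveals nothing are also used, in a different model, by Ray Choudhury et al. (2026).

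Assume $R_m>0$ and put $\tau^2=nR_m/\ell_m$. Let $l_1,\dots,l_q$ list the modalities $l\ne m$ with $b_l^2\ge\tau^2/(2M)$. If source $k$ observes $m$ and $\rho_k<R_m/2$, the definition of $R_m$ forces $\tau_k^2\ge\tau^2/2$. Hence
$$\text{every source that observes all of }m,l_1,\dots,l_q\text{ has }\rho_k\ge R_m/2. \tag{10}$$

Fix a small absolute constant $c_0\le1/4$ and put $\alpha=c_0\sqrt{\ell_m/n}\le1/4$. If $q\ge1$, let $H$ be the symmetric tridiagonal matrix indexed by $0,\dots,q$ with unit diagonal, $H_{01}=\alpha$, and $H_{i,i+1}=1/4$ for $1\le i<q$. Its eigenvalues lie in $[1/2,3/2]$. Set
$$\gamma=\frac{\tau}{\sqrt{8M}}\,H^{-1}e_q .$$
Then $\|\gamma\|_2^2\le\tau^2/(2M)$. Cramer's rule gives $|\gamma_0|=\tau\alpha\,4^{1-q}/(\sqrt{8M}\det H)$, and $2^{-q-1}\le\det H\le1$. If $q=0$, take $H=1$ and $\gamma_0=c_0\sqrt{R_m}$. In both cases,
$$c_0^2\,16^{-M}R_m/M\le\gamma_0^2\le c_0^2R_m. \tag{11}$$

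For an $s_m$-sparse unit vector $u$ in modality $m$, let $O_u$ be the $p\times(q+1)$ matrix whose columns are $u$ and the first coordinate vectors of modalities $l_1,\dots,l_q$. Define
$$\Sigma_u=I+O_u(H-I)O_u^{\rm T},\qquad \beta_u=O_u\gamma .$$
The eigenvalue, sparsity and norm constraints of $\mathcal P$ hold, because $\gamma_0^2\le R_m\le b_m^2$ and $\gamma_i^2\le b_{l_i}^2$. The matrix $\Sigma_u$ depends on $u$ only through the entries linking $m$ to $l_1$. When $q\ge1$, the vector $\Sigma_u\beta_u=O_uH\gamma$ is supported in modality $l_q$ and does not depend on $u$.

We now choose each $\omega_k$ independently of $u$.

1. Suppose source $k$ misses $m$. Neither $(\Sigma_u)_{I_kI_k}$ nor $(\Sigma_u\beta_u)_{I_k}$ depends on $u$. Set $\omega_k=\phi_k$.
2. Suppose it observes $m$ but misses some $l_i$. Then $(\Sigma_u)_{I_kI_k}$ is block diagonal. One block consists of the observed modalities among $m,l_1,\dots,l_{i-1}$. On this block $\Sigma_u\beta_u$ vanishes, and so does $\phi_k$. The other block is free of $u$. Again set $\omega_k=\phi_k$.
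3. Suppose it observes $m,l_1,\dots,l_q$. Then $\phi_k=\beta_u$. Let $\omega_k$ be $\beta_u$ with modality $m$ set to zero. By (10) and (11), $\|\omega_k-\phi_k\|_2^2=\gamma_0^2\le\rho_k$.

Thus $(\beta_u,\Sigma_u,W)\in\mathcal P$ for all $u$, with a common $W$.

For covariance matrices with eigenvalues in $[1/2,3/2]$, the inequality $y-1-\log y\le(y-1)^2/y$ bounds the divergence between centered Gaussians by $6\|\Sigma_u-\Sigma_{u'}\|_F^2\le48\alpha^2$. The block of $\Sigma_u$ for modality $m$ is the identity. Since $R_m\le\sigma^2\ell_m/n$, the laws of the target data satisfy
$$\mathrm{KL}(P_u,P_{u'})\le48n\alpha^2+2n\gamma_0^2/\sigma^2\le50c_0^2\ell_m .$$

Finally, there are $N\ge\max(2,e^{c_1\ell_m})$ unit $s_m$-sparse vectors at mutual distance at least $1/2$, for an absolute $c_1>0$. For $s_m\le p_m/4$ this is the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10). Otherwise $\ell_m\le s_m\log(4e)$, and a packing of the unit sphere of $\mathbb R^{s_m}$ suffices. Choose $c_0$ with $50c_0^2\le0.8c_1$. The vectors $\beta_u$ are $|\gamma_0|/2$ apart, so any estimator has error at least $|\gamma_0|/4$ with probability at least $1/7$ under some $P_u$. With (11), this proves (b). ∎
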